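# Parametric Families of Optimization Problems: Sparse Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth equality-constrained problems which depend on $p$ parameters and in which each constraint contains only a prescribed set of variables. Genericity is understood within this sparsity pattern, the objective function being unrestricted. We introduce structured critical points, which include all local minimizers. For every pattern, we prove that generically each such point, at each parameter value, satisfies a local error bound and an upper Hölder estimate with exponent $1/L$. Here, $L\le 2^p$ is an explicit function of $p$ and of the depth of the pattern, and the constant depends on the point. No constraint qualification or second-order condition is assumed. The exponent is sharp for all staircase (multistage) patterns, and it equals $2^{-p}$ if there are at least $p$ stages. For one parameter and patterns of full structural rank, the structured critical points generically form a smooth curve, and we determine from the pattern how the Morse index can change along it.

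**Key Words.** Parametric optimization, sparsity, genericity, generalized critical points, Hölder stability, error bounds, Morse index.

## 1. Introduction

Let $n\ge1$, $m\ge0$, $p\ge1$, and put $N=\{1,\dots,n\}$. A $C^\infty$-map
$$F=(f_0,\dots,f_m)^T:\mathbb R^n\times\mathbb R^p\to\mathbb R^{m+1}$$
defines the family of problems
$$P(t):\quad\text{minimize } f_0(x,t),\quad\text{subject to } f_j(x,t)=0,\ j=1,\dots,m.\tag{1}$$
We write $\partial_i=\partial/\partial x_i$ and $F_I=(f_j)_{j\in I}$. The symbol $|\cdot|$ denotes the maximum norm of a vector and the cardinality of a set.

A feasible pair $(x,t)$ is a *generalized critical point* (g.c. point) if $\lambda^TD_xF(x,t)=0$ for some $\lambda=(\lambda_0,\dots,\lambda_m)\ne0$. It is a *Lagrange point* if one can take $\lambda_0=1$. A Lagrange point is *nondegenerate* if the constraint gradients are independent and the Hessian of $\lambda^TF$ is nonsingular on the tangent space of the feasible set. The number of negative eigenvalues of this restricted Hessian is the *quadratic index*, or Morse index.

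For $p=1$ and $m<n$, Jongen, Jonker, and Twilt (Ref. 1) proved that the g.c. points of a generic family form a curve with quadratic turning points. At a turning point, the index either changes by one or passes from $k$ to $n-m-k$. Together with its extension to inequalities (Ref. 2), this result underlies path-following methods (Ref. 3).

The perturbations used in that theory let every constraint depend on every variable. In most large models, a constraint contains only a few variables, and no error in the data alters this. Within such a class, the theory fails. Consider
$$f_0=x_1+x_2^2,\qquad f_1=x_1^2-t.\tag{2}$$
The g.c. points fill the parabola $\{x_2=0,\ t=x_1^2\}$ and the line $\{x_1=t=0\}$, which cross. Moreover, both halves of the parabola consist of local minimizers. Both features survive every small perturbation which keeps $f_1$ independent of $x_2$. We therefore ask what is generic when the sparsity is prescribed.

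**Definition 1.1.** A *pattern* is a tuple $(S_1,\dots,S_m)$ of subsets of $N$. We put
$$S_0=N,\qquad S(I)=\bigcup_{j\in I}S_j,\qquad T_i=\{j\in\{0,\dots,m\}\mid i\in S_j\}.$$
The space $\mathcal F$ consists of all $F$ such that $f_j$ is independent of $x_i$ for $i\notin S_j$. The *depth* $h$ is the greatest length of a sequence $j_1,\dots,j_h$ in $\{0,\dots,m\}$ in which each $S_{j_k}$ contains a variable belonging to none of the preceding sets. The pattern has *full structural rank* if $|S(I)|\ge|I|$ for all $I\subset\{1,\dots,m\}$.

Clearly, $1\le h\le\min(n,m+1)$. The dense pattern, with all $S_j=N$, has depth one.

The line in (2) arises because the multiplier $\lambda=(0,1)$ reduces the equation for $x_2$ to $0=0$. To prevent this, we scale each equation by the multipliers which occur in it.

**Definition 1.2.** The *residual* of $F\in\mathcal F$ at $(x,t)$ is
$$\rho_F(x,t)=\inf_{\lambda_0\neq0}\ \max\left\{\max_{1\le j\le m}|f_j(x,t)|,\ \max_{i\in N}\frac{|\lambda^T\partial_iF(x,t)|}{\max_{j\in T_i}|\lambda_j|}\right\}.\tag{3}$$
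Its zeros are the *structured critical points* (s.c. points). They form the set $\Sigma^*(F)$.

Since $0\in T_i$, the denominators are positive, and $\rho_F$ never exceeds the usual residual of the Lagrange equations. Moreover, $\rho_F$ is a Lipschitz function, with constant $m+1$, of the numbers $f_j$ and $\partial_if_j$, $i\in S_j$. In particular, $\Sigma^*(F)$ is closed.

Let $\mathcal Q$ be the space of all $Q=(Q_0,\dots,Q_m)^T$ of the form
$$Q_j(x)=c_j+\sum_{i\in S_j}\sum_{r=1}^{p+2}c_{jir}x_i^r.$$
These perturbations contain neither parameters nor products of different variables. Hence, they also preserve any splitting of the $f_j$ into sums of functions of fewer variables. We give $\mathcal F$ the topology of uniform convergence of all derivatives on compact sets.

**Definition 1.3.** A property of a family at a point $(x,t)$ is *generic* if both of the following hold:

(G1) for every $F\in\mathcal F$ and almost every $Q\in\mathcal Q$, the family $F+Q$ has the property at all points;

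(G2) for every compact subset of $\mathbb R^{n+p}$, the members of an open and dense subset of $\mathcal F$ have the property at all points of that compact set.

Thus, no parameter value is discarded. Our main result gives a generic Hölder exponent for every pattern and every $p$. Its reciprocal is at most $2^p$, whatever the dimension. For staircase patterns it is exact, so the worst-case reciprocal grows linearly in $p$ with one stage and exponentially with many stages. We also extend the three types of Ref. 1 to all patterns of full structural rank.

Earlier generic results for several parameters, such as Refs. 4 and 5, allow dense perturbations. Hölder estimates are known under second-order hypotheses (Ref. 6), and for polynomial data with exponents depending on degree and dimension (Ref. 7). Sensitivity in graph-structured programs is studied in Ref. 8, under linear independence and a second-order condition. The closest work on genericity within a pattern that we know is Ref. 9, which treats bifurcations of codimension one and two in networks of differential equations.

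Several of our tools have known origins. The degeneracy of a germ is bounded in terms of codimension in Refs. 10–12. Differentiating a family of arcs along a stratum is a device from equisingularity theory (Ref. 13). Chains of squares are the classical source of exponentially small Hölder exponents; see, for example, Ref. 14. The scaling in (3) is in the spirit of componentwise backward errors (Ref. 15). The multiplier coordinates of Section 2 are the usual charts on the iterated blowup of projective space along its coordinate subspaces (Ref. 16).

## 2. Statement of the Theorems

A pattern of depth $h$ is fixed throughout. Let $\sigma=(\sigma_0,\dots,\sigma_m)$ be an ordering of $\{0,\dots,m\}$. For $i\in N$, let $k(i)$ be the least $k$ with $\sigma_k\in T_i$. For $z\in\mathbb R^m$, put
$$G_{\sigma,i}(x,t,z)=\sum_{k\ge k(i)}z_{k(i)+1}\cdots z_k\,\partial_if_{\sigma_k}(x,t),$$
$$G_\sigma=(f_1,\dots,f_m,G_{\sigma,1},\dots,G_{\sigma,n}).$$
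Empty products are equal to one. The multiplier $\lambda(z)$ given by $\lambda_{\sigma_k}=z_1\cdots z_k$ satisfies
$$\lambda^T\partial_iF=\lambda_{\sigma_{k(i)}}G_{\sigma,i}.\tag{4}$$
A vanishing coordinate $z_k$ means that the multipliers from position $k$ onward are infinitely smaller than the earlier ones.

**Theorem 2.1.** (Multiplier Rule). For every $F\in\mathcal F$,
$$\rho_F(x,t)=\min_\sigma\ \min_{z\in[-1,1]^m}|G_\sigma(x,t,z)|.\tag{5}$$
Every Lagrange point and every local minimizer is an s.c. point, and every s.c. point is a g.c. point. For the dense pattern, s.c. points and g.c. points coincide.

**Definition 2.1.** The family $F$ is *regular* at $(x,t)$ if the following holds for all $\sigma$ and all $z\in[-1,1]^m$ with $G_\sigma(x,t,z)=0$: the derivative of $G_\sigma$ with respect to $x$, $t$, and the nonzero coordinates of $z$ is surjective.

**Theorem 2.2.** (Manifold). Regularity is generic. Let $F$ be regular at an s.c. point $(x,t)$, and let $\sigma,z$ be as in Definition 2.1. Then, $G_\sigma^{-1}(0)$ is a $p$-dimensional manifold near $(x,t,z)$, at most $p$ coordinates of $z$ vanish, and $(x,t)$ is a limit of Lagrange points.

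For the main theorem, put
$$L=L(p,h)=\max\Big\{q_1\cdots q_h\ \Big|\ q_k\text{ positive integers},\ \sum_k(q_k-1)\le p\Big\}.\tag{6}$$
We have $p+1\le L\le2^p$, and
$$L(p,1)=p+1,\qquad L(p,2)=\lfloor(p+2)^2/4\rfloor,\qquad L(p,h)=2^p\ \text{ for }h\ge p.$$

**Theorem 2.3.** (Hölder Stability). The following property at $(\bar x,\bar t)$ is generic. If $(\bar x,\bar t)\in\Sigma^*(F)$, there are a constant $C$ and a neighborhood of $(\bar x,\bar t)$ on which
$$|x-\bar x|\le C\big(\rho_F(x,t)+|t-\bar t|\big)^{1/L}.\tag{7}$$

In particular, the s.c. points of every problem $P(\bar t)$ are isolated. All nearby s.c. points of $P(t)$, and hence all nearby local minimizers, satisfy
$$|x-\bar x|\le C|t-\bar t|^{1/L}.$$
By the Lipschitz property of the residual, (7) also covers inexact solutions and $C^1$-small changes of the data within the pattern.

We call the pattern a *staircase with $h$ stages* if there are partitions
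$$N=N_1\cup\dots\cup N_h,\qquad\{1,\dots,m\}=M_1\cup\dots\cup M_h,$$
such that, with $N_0=\emptyset$,
$$S_j=N_{k-1}\cup N_k\ \ (j\in M_k),\qquad 1\le|M_k|\le|N_k|\ \ (k<h),\qquad 0\le|M_h|<|N_h|.$$
This is the pattern of a multistage problem with implicit state equations. Its depth is $h$.

**Theorem 2.4.** (Sharpness). For every staircase with $h$ stages and every $p$, there is a nonempty open subset of $\mathcal F$ whose members have the following property. There is a smooth curve $(x(s),t(s))$ of s.c. points, consisting of Lagrange points for $s\neq0$, such that
$$|x(s)-x(0)|\ge c|s|,\qquad|t(s)-t(0)|\le C|s|^{L(p,h)},$$
for small $s$ and some $c,C>0$. If $n=m+1$, the points with $s>0$ are strict local minimizers. Consequently, the exponent in (7) cannot be increased for any staircase.

For the rest of this section, let $p=1$, and let the pattern have full structural rank. We distinguish three types of s.c. points $(\bar x,\bar t)$. The first two are those of Ref. 1.

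**Type 1.** The point is a nondegenerate Lagrange point; characteristic number: its quadratic index.

**Type 2.** The constraint gradients are independent; $D_y^2g$ has corank one; $\beta_1\beta_2\ne0$; characteristic number: $\alpha$.

*Specification.* Here, $g(y,t)$ is the objective function in local coordinates $(y,t)$ on the set of feasible pairs. With a unit vector $v$ in the kernel of $D_y^2g$, put
$$\beta_1=D_y^3g(v,v,v),\qquad\beta_2=D_tD_yg\,v.$$
The number of negative eigenvalues of $D_y^2g$ is $\alpha$.

**Type 3.** There is a relation $\mu^TD_xF_I=0$, with $\emptyset\ne I\subset\{1,\dots,m\}$ and all $\mu_j\neq0$, for which (a)–(c) below hold; characteristic data: $I,d,\alpha,\gamma$.

*Specification.* Put
$$V=S(I),\quad W=N\setminus V,\quad J=\{1,\dots,m\}\setminus I,\quad J_0=J\cup\{0\},\quad d=|V|-|I|.$$
Split $x=(y,w)$ according to $V,W$.

(a) The matrix $D_yF_I$ has rank $|I|-1$, and $\mu^TD_tF_I\ne0$. We scale $\mu$ so that $\mu^TD_tF_I=1$. The restriction $H$ of $D_y^2(\mu^TF_I)$ to $K=\operatorname{Ker}D_yF_I$ is nonsingular.

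(b) The point $\bar w$ is a nondegenerate Lagrange point for $f_0(\bar y,\cdot,\bar t)$ subject to $F_J(\bar y,\cdot,\bar t)=0$. Its quadratic index is $\alpha$, and its multiplier is $\kappa\in\mathbb R^{J_0}$, with $\kappa_0=1$.

(c) The restriction $\omega$ of $\kappa^TD_yF_{J_0}$ to $K$ satisfies $\delta:=\omega H^{-1}\omega^T\ne0$.

The space $\operatorname{Ker}\omega\subset K$ has dimension $d$. The number of negative eigenvalues of $H$ on this space is $\gamma$.

**Theorem 2.5.** (Quadratic Index). Let $p=1$, and let the pattern have full structural rank. Generically, every s.c. point is of Type 1, 2, or 3, and $\Sigma^*(F)$ is a smooth one-dimensional manifold near it. The critical points of $t$ on $\Sigma^*(F)$ are the points of Types 2 and 3, and they are nondegenerate. The quadratic indices on the two sides of such a point are
$$\alpha\ \text{ and }\ \alpha+1\quad\text{(Type 2)},\qquad\quad\alpha+\gamma\ \text{ and }\ \alpha+d-\gamma\quad\text{(Type 3)}.$$

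**Theorem 2.6.** (Realization). Under the same assumptions, a nonempty set $I$ belongs to a point of Type 3 of some family if and only if:

(i) the indices $j\in J$ can be assigned distinct variables from the sets $S_j\cap W$;

(ii) there is a tree with vertex set $I$ whose edges $\{j,j'\}$ can be assigned distinct variables from the sets $S_j\cap S_{j'}$.

In that case, each pair $0\le\alpha\le n-m-d$, $0\le\gamma\le d$ occurs for all families in a nonempty open subset of $\mathcal F$.

For the dense pattern, we get $J=\emptyset$, $\alpha=0$, $d=n-m$, which is the rule of Ref. 1. In general, all feasible points $(\bar y,w,\bar t)$ near a point of Type 3 are g.c. points. They form a manifold of dimension $n-m-d$, as the line does in (2). Two branches of local minimizers can meet at a point of Type 3 exactly when the pattern admits a set $I$ with (i), (ii), and $d=0$.

## 3. Proof of the Theorems

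We use the parametric transversality theorem (Ref. 17) and the basic facts on semialgebraic sets (Ref. 18).

**Proof of Theorem 2.1.** By continuity, the infimum in (3) may be taken over vectors $\lambda$ without zero components. Order the components by decreasing absolute value. Up to scaling, we obtain exactly the vectors $\lambda(z)$ with $0<|z_k|\le1$. By (4), the maximum in (3) is then $|G_\sigma|$. Passing to the closed cube gives (5).

Lagrange points have zero residual. Since $\lambda(z)\ne0$, (4) and (5) show that s.c. points are g.c. points. For the dense pattern, all $k(i)$ vanish and every $\lambda\ne0$ is a multiple of some $\lambda(z)$, so the converse holds.

Let $\bar x$ be a local minimizer of $P(t)$. Following the usual penalty argument, let $x^k$ minimize
$$f_0+k\sum_{j\ge1}f_j^2+\sum_i(x_i-\bar x_i)^2$$
on a small closed ball around $\bar x$. Then, $x^k\to\bar x$. For large $k$, the vector $\lambda=(1,2kf_1,\dots,2kf_m)$ satisfies $\lambda^T\partial_iF=-2(x_i^k-\bar x_i)$ at $x^k$. Hence, $\rho_F(x^k,t)\to0$, and so $\rho_F(\bar x,t)=0$. □

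**Proof of Theorem 2.2.** The map $G_\sigma$ formed from $F+Q$ is a submersion with respect to $Q$ alone. Indeed, the coefficient of $x_i$ in $Q_{\sigma_{k(i)}}$ enters $G_{\sigma,i}$ with factor one and enters no other $G_{\sigma,i'}$, while the constants control $f_1,\dots,f_m$. Apply parametric transversality for each $\sigma$ and each coordinate subspace of the $z$-space. This gives (G1).

Since the cube is compact and nonzero coordinates stay nonzero nearby, regularity is an open condition on $(F,x,t)$. Thus, (G2) follows.

At a regular point, the zero set has dimension $p$, and the vanishing coordinates of $z$ are part of a local coordinate system on it. So, there are at most $p$ of them, and there are zeros arbitrarily close by with all $z_k\ne0$. By (4), these give Lagrange points. □

For Theorem 2.3, we need the following form of Puiseux's theorem with parameters (Ref. 19).

**Lemma 3.1.** Let $\Omega$ be a nonempty open semialgebraic set, and let finitely many semialgebraic functions $g(b,\tau)$ on $\Omega\times(0,1)$ be given. Then, there are an open ball $\Omega'\subset\Omega$, a number $\tau_0>0$, and positive integers $\nu,\nu'$ such that each function $\tau^{\nu'}g(b,\tau^\nu)$ extends analytically to $\Omega'\times(-\tau_0,\tau_0)$.

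Let $\mathcal P\subset\mathcal F$ consist of the tuples of polynomials in $x$ alone of degree at most $L+1$. Since $L\ge p+1$, it contains $\mathcal Q$. Define the semialgebraic set
$$\mathcal B=\Big\{P\in\mathcal P\ \Big|\ \liminf_{x\to0,\ x\neq 0}\rho_P(x)/|x|^L=0\Big\}.$$

**Lemma 3.2.** For every $P^0\in\mathcal P$, the set $\mathcal B\cap(P^0+\mathcal Q)$ has codimension at least $n+p+1$ in $P^0+\mathcal Q$.

The idea is to sort the functions into stages by the size of their multipliers along an arc on which the estimate fails. A stage which takes a $q$th root of the error passed to it costs $q-1$ conditions. The exponents multiply, while the conditions add.

**Proof.** *Step 1. A family of arcs.* Suppose that the set is nonempty. Let $b\mapsto P(b)$, $b\in\Omega$, be an analytic semialgebraic embedding onto a cell of maximal dimension. For $(b,\tau)\in\Omega\times(0,1)$, choose $x(b,\tau)$ and $\lambda(b,\tau)$ semialgebraically so that $0<|x|\le\tau$, $\lambda_0=1$, and the maximum in (3), formed with $P(b)$, is at most $\tau|x|^L$.

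By Lemma 3.1, we may shrink $\Omega$ to a ball and replace $\tau$ by a power, so that all $x_i,\lambda_j$ are convergent Laurent series in $\tau$ with coefficients analytic in $b$. For such a series $g$, let $\operatorname{ord}g$ be the lowest exponent whose coefficient is not identically zero, with $\operatorname{ord}0=\infty$. Shrinking $\Omega$ again, we assume that the leading coefficients of the nonzero series among the $x_i,\lambda_j$ vanish nowhere.

Let $\Delta$ be a directional derivative with respect to $b$, and put $\theta=\tau\,\partial/\partial\tau$. Then,
$$\operatorname{ord}\Delta g\ge\operatorname{ord}g,\qquad\operatorname{ord}\theta g\ge\operatorname{ord}g,\tag{8}$$
and the second relation is an equality if $\operatorname{ord}g>0$.

Put $a=\min_i\operatorname{ord}x_i$, so that $1\le a<\infty$, and put $E=La+1$. By the choice of $x$ and $\lambda$,
$$\operatorname{ord}P_j(x)\ge E\quad(j\ge1),\qquad\operatorname{ord}\lambda^T\partial_iP(x)\ge E+\min_{j\in T_i}\operatorname{ord}\lambda_j.\tag{9}$$

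*Step 2. The stages.* Start with $U_0=\emptyset$. As long as $U_{k-1}\ne N$, put
$$A_k=\{j\mid S_j\not\subset U_{k-1}\}.$$
This set contains $0$. Let $I_k$ consist of those $j\in A_k$ for which $\operatorname{ord}\lambda_j$ is least, and put
$$V_k=S(I_k)\setminus U_{k-1},\qquad U_k=U_{k-1}\cup V_k.$$
The process ends with $U_\ell=N$. Choosing one index from each $I_k$ shows that $\ell\le h$. Note that $0\notin I_k$ for $k<\ell$, and that $I_k\cap A_{k'}=\emptyset$ for $k<k'$.

Multiply $(\lambda_j)_{j\in A_k}$ by a power of $\tau$ to obtain series $\mu^k_j$ of order zero for $j\in I_k$ and of positive order otherwise. If $i\notin U_{k-1}$, then $T_i\subset A_k$. Hence, (9) gives
$$\operatorname{ord}\sum_{j\in A_k}\mu_j^k\,\partial_iP_j(x)\ge E,\qquad i\notin U_{k-1}.\tag{10}$$

Put $e_0=E$ and
$$e_k=\min\{E,\ \operatorname{ord}x_i\ (i\in U_k)\}.$$
Then, $e_0\ge\dots\ge e_\ell=a$, and the product of the integers $\lceil e_{k-1}/e_k\rceil$ is at least $E/a>L$. By (6), we can choose integers $1\le q_k\le\lceil e_{k-1}/e_k\rceil$ with
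$$\sum_k(q_k-1)=p+1.\tag{11}$$
They satisfy
$$q_k\le p+2,\qquad(q_k-1)e_k<e_{k-1}.\tag{12}$$

Call the last stage *normal* if $0\in I_\ell$ and the matrix
$$R=\big(\partial_iP_j(0)\big)_{j\in A_\ell\setminus\{0\},\ i\in V_\ell}$$
has independent rows for some $b$. In that case, shrink $\Omega$ so that one maximal minor of $R$ vanishes nowhere. A matrix without rows is allowed. All other stages are called *singular*, and $\ell'$ denotes their number.

*Step 3. Conditions on the constant and linear terms.* Let $0\notin I_k$. Setting $\tau=0$ in (9) and (10) gives
$$P_j(0)=0\quad(j\in I_k),\qquad\sum_{j\in I_k}\bar\mu_j\,\partial_iP_j(0)=0\quad(i\in V_k),$$
with all $\bar\mu_j\ne0$. For fixed $\bar\mu$, these are $|I_k|+|V_k|$ independent linear conditions, because each $i\in V_k$ belongs to some $S_j$ with $j\in I_k$. Up to scaling, $\bar\mu$ has $|I_k|-1$ degrees of freedom. So, this stage imposes codimension at least $|V_k|+1$.

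Let $0\in I_\ell$. Then, the $|A_\ell|-1$ constants $P_j(0)$, $j\in A_\ell\setminus\{0\}$, vanish, and $(\partial_iP_0(0))_{i\in V_\ell}$ lies in the row space of $R$. This imposes codimension
$$|A_\ell|-1+|V_\ell|-\operatorname{rank}R,$$
which equals $|V_\ell|$ for a normal stage and is at least $|V_\ell|+1$ for a singular one.

Different stages concern disjoint sets of coefficients, and $\sum_k|V_k|=n$. Therefore, the parts of degree at most one of the tuples $P(b)$ lie in a semialgebraic set of codimension at least $n+\ell'$.

*Step 4. Relations for tangent vectors.* Put $Q=\Delta P$. We claim that, for every stage $k$,
$$\operatorname{ord}\Big[\sum_{j\in A_k}\mu_j^kQ_j(x)-\mu_0^kQ_0(0)\Big]\ge e_{k-1}.\tag{13}$$
Write
$$g=P_0(x)-P_0(0),\qquad Z_i=\sum_{j\in A_k}\mu_j^k\,\partial_iP_j(x).$$
The chain rule gives
$$\mu_0^k\,\theta g+\sum_{j\in A_k\setminus\{0\}}\mu_j^k\,\theta[P_j(x)]=\sum_iZ_i\,\theta x_i,\tag{14}$$
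$$\mu_0^k\,\Delta g+\sum_{j\in A_k\setminus\{0\}}\mu_j^k\,\Delta[P_j(x)]-\sum_iZ_i\,\Delta x_i=\sum_{j\in A_k}\mu_j^kQ_j(x)-\mu_0^kQ_0(0).\tag{15}$$
For every $i$, we have $\operatorname{ord}Z_i+\operatorname{ord}x_i\ge e_{k-1}$. This follows from (10) if $i\notin U_{k-1}$, and from the definition of $e_{k-1}$ otherwise. Since $\operatorname{ord}g>0$, relations (8), (9), (14) yield
$$\operatorname{ord}\mu_0^k+\operatorname{ord}g\ge e_{k-1}.$$
Now, every term on the left of (15) has order at least $e_{k-1}$. This proves (13).

A normal stage satisfies a stronger relation. Replace the $x_i$ with $i\in U_{\ell-1}$ by zero. The series $P_j(x)$, $j\in A_\ell\setminus\{0\}$, then have order at least $e_{\ell-1}$. By the implicit function theorem, we can make them vanish identically by correcting the variables of the chosen minor of $R$, after shrinking $\Omega$ if necessary. The resulting arc $\tilde x$ satisfies
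$$\operatorname{ord}(\tilde x_i-x_i)\ge e_{\ell-1},\qquad i\in N.$$

Write (14) and (15) for $\tilde x$. On their left-hand sides, the sums over $j$ disappear. The terms with $i\in U_{\ell-1}$ disappear as well. For the other $i$, we have $\operatorname{ord}Z_i\ge e_{\ell-1}$ and $\operatorname{ord}\tilde x_i\ge e_\ell$. The same argument therefore gives
$$\operatorname{ord}\Big[\sum_{j\in A_\ell}\mu_j^\ell Q_j(\tilde x)-\mu_0^\ell Q_0(0)\Big]\ge e_{\ell-1}+e_\ell.\tag{16}$$

*Step 5. Conditions on the higher terms.* If $q_k\ge2$, then $e_k<e_{k-1}$, so some $i_k\in V_k$ has $\operatorname{ord}x_{i_k}=e_k$. Choose $j_k\in I_k$ with $i_k\in S_{j_k}$. The indices $j_k$ are distinct.

Let $\mathcal T$ be the space of tuples whose component $j_k$ is a linear combination of the monomials $x_{i_k}^r$, where
$$2\le r\le q_k-1\ \text{ for a singular stage},\qquad2\le r\le q_k\ \text{ for a normal stage},$$
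and whose other components vanish. By (12) and (11),
$$\mathcal T\subset\mathcal Q,\qquad\ell'+\dim\mathcal T\ge p+1.$$

Fix $b\in\Omega$, and suppose that a nonzero tangent vector $Q=\Delta P(b)$ lies in $\mathcal T$. Let $k$ be the last stage with $Q_{j_k}\neq0$. The indices $j_{k'}$ with $k'<k$ do not belong to $A_k$. So, at $b$, the bracket in (13) or (16) reduces to the single term with $j=j_k$.

For a singular stage, this term has order at most $(q_k-1)e_k<e_{k-1}$, contrary to (13). For a normal stage, $\tilde x_{i_k}$ and $x_{i_k}$ have the same leading term. The order is then at most $q_ke_k<e_{k-1}+e_k$, contrary to (16).

Thus, the tangent space of the cell meets $\mathcal T$ only in zero. The elements of $\mathcal T$ have no constant or linear terms. Together with Step 3, this shows that the codimension is at least
$$n+\ell'+\dim\mathcal T\ge n+p+1.\qquad\square$$

**Proof of Theorem 2.3.** Let $j_F(\bar x,\bar t)\in\mathcal P$ be the Taylor polynomial of degree $L+1$ of $F(\bar x+\cdot,\bar t)$. Suppose that $P=j_F(\bar x,\bar t)\notin\mathcal B$. Then, $\rho_P(\xi)\ge c|\xi|^L$ near zero, with $c>0$. The Lipschitz property of the residual gives
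$$\rho_F(x,t)\ge c|x-\bar x|^L-C'|x-\bar x|^{L+1}-C'|t-\bar t|,$$
and (7) follows. It remains to show that $j_F$ generically avoids $\mathcal B$.

Partition $\mathcal B$ into finitely many manifolds on which the projection to $\mathcal P/\mathcal Q$ has constant rank. By Lemma 3.2, their tangent spaces meet $\mathcal Q$ in subspaces of codimension at least $n+p+1$ in $\mathcal Q$. Among the local defining functions of such a manifold, we can therefore select $n+p+1$ whose differentials are independent on $\mathcal Q$. Consequently, $\mathcal B$ is covered by countably many manifolds of codimension $n+p+1$, each transversal to the translates of $\mathcal Q$.

We have
$$j_{F+Q}(x,t)=j_F(x,t)+Q(x+\cdot),$$
and $Q\mapsto Q(x+\cdot)$ is an automorphism of $\mathcal Q$. So, the triples $(x,t,Q)$ with $j_{F+Q}(x,t)\in\mathcal B$ lie in countably many manifolds of dimension $\dim\mathcal Q-1$. Their projection to $\mathcal Q$ has measure zero. This is (G1).

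By Lemma 3.2, the semialgebraic set $\mathcal B$, and hence its closure, has codimension at least $n+p+1$ in $\mathcal P$. The families for which $j_F$ avoids this closure on a given compact set form an open set. It is dense, because it contains $F+P$ for every $F$ and almost every $P\in\mathcal P$. This is (G2). □

**Proof of Theorem 2.4.** Put $\ell=\min(p,h)$. Replacing two factors $1,q$ with $q\ge3$ by $2,q-1$ increases the product in (6). Hence,
$$L=q_1\cdots q_\ell,\qquad q_k\ge2,\qquad\sum_k(q_k-1)=p.$$
Label the parameters $t_{k,r}$, where $1\le k\le\ell$ and $0\le r\le q_k-2$.

*The model family.* Assign distinct variables of $N_k$ to the constraints of $M_k$. For $k<\ell$, select one constraint of $M_k$, call it $\phi_k$, and call its variable $\xi_k$. The unassigned variables of $N_k$ form a vector $u_k$. Let $\xi_\ell$ be an unassigned variable of $N_h$, and collect all remaining unassigned variables in $u_\ell$. Write $\phi_\ell$ for the objective function.

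Each constraint which was not selected is set equal to its own variable. With the terms $\xi_0$ omitted, and with the Euclidean norm $\|\cdot\|$, put
$$\pi_k=\xi_k^{q_k}-\xi_{k-1}-\sum_{r=0}^{q_k-2}t_{k,r}\xi_k^r,$$
$$\phi_k=\pi_k+\|u_k\|^2\quad(k<\ell),\qquad\phi_\ell=\int_0^{\xi_\ell}\pi_\ell\,d\xi_\ell-\xi_{\ell-1}+\|u_\ell\|^2.$$

*Nearby families.* Let $F\in\mathcal F$ be close to this model. Stage by stage, eliminate the unselected constraints together with their variables. Then, apply the Morse lemma with parameters to $u_1,\dots,u_\ell$, in this order. These operations preserve Lagrange points. Near the origin, they give
$$\phi_k=g_k+\|u_k\|^2,$$
where $g_k$ depends only on $t$, on $\xi_k$, and on the $\xi_l,u_l$ with $l<k$. Put $\psi_k=g_k$ for $k<\ell$, and $\psi_\ell=\partial g_\ell/\partial\xi_\ell$. Each $\psi_k$ is close to $\pi_k$, together with its derivatives, on a fixed neighborhood of the origin.

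At $u=0$, consider the $\ell+p$ equations
$$\partial^r\psi_k/\partial\xi_k^r=0,\qquad0\le r<q_k,\quad1\le k\le\ell,\tag{17}$$
for the $\ell+p$ unknowns $(\xi,t)$. For the model, their Jacobian at the origin is nonsingular. Hence, they have a solution for $F$, which we move to the origin. From now on, write $\xi_0$ for $t_{1,0}$, and keep the other parameters at zero.

Give $\phi_k$ the multiplier $z_1\cdots z_{k-1}$, and put
$$\Phi_k=\sum_{l>k}z_{k+1}\cdots z_{l-1}\,\phi_l.$$
If all $z_k\neq0$, the Lagrange equations are $u_\ell=0$, $\psi_\ell=0$, and, for $k<\ell$,
$$\psi_k+\|u_k\|^2=0,\qquad D_{\xi_k}\psi_k+z_kD_{\xi_k}\Phi_k=0,\qquad2u_k^T+z_kD_{u_k}\Phi_k=0.\tag{18}$$
By (17), the origin, with $z=0$, solves this system. Its Jacobian with respect to $(\xi_0,\dots,\xi_{\ell-1},z,u)$ is nonsingular for the model, hence also for $F$. We obtain a smooth solution curve through the origin, with parameter $s=\xi_\ell$.

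*Orders along the curve.* Let $\varepsilon$ denote varying quantities which are as small as we please if $F$ is close to the model and $s$ is small. Thus,
$$D_{\xi_k}\Phi_k=-1+\varepsilon,\qquad D_{u_k}\Phi_k=\varepsilon.$$
Suppose inductively that $|\xi_l|$ and $|u_l|$ are at most $|\xi_{k-1}|$ for $l<k$; this is trivial for $k=1$. Taylor's formula and (17) give
$$\psi_k=(1+\varepsilon)\xi_k^{q_k}-(1+\varepsilon)\xi_{k-1},\qquad D_{\xi_k}\psi_k=(q_k+\varepsilon)\xi_k^{q_k-1}+\varepsilon\xi_{k-1}.$$
The last two equations in (18), or $u_\ell=0$, imply
$$|u_k|\le\varepsilon\big(|\xi_k|^{q_k-1}+|\xi_{k-1}|\big).$$
Since $2(q_k-1)\ge q_k$, we conclude that
$$\xi_{k-1}=(1+\varepsilon)\xi_k^{q_k},\qquad\text{and}\qquad z_k=(q_k+\varepsilon)\xi_k^{q_k-1}\ \text{ if }k<\ell.$$
This also gives the inductive hypothesis for $k+1$.

Therefore, all $z_k$ are nonzero for $s\ne0$, and $\xi_0$ has the exact order $s^L$. The point $s=0$ is an s.c. point, since $\Sigma^*(F)$ is closed. This proves the two estimates.

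If $n=m+1$, there are no variables $u$. For $s>0$, the feasible set is locally a line in the direction of $\xi_\ell$. Along it, the second derivative of the objective function is $D_{\xi_\ell}\psi_\ell>0$. □

**Proof of Theorem 2.5.** Here, $L=2$. By Theorems 2.2 and 2.3, we may assume that $F$ is regular at the s.c. point $(\bar x,\bar t)$ and that (7) holds there. Choose $\sigma$ and $z\in[-1,1]^m$ with $G_\sigma(\bar x,\bar t,z)=0$.

*Case 1. The constraint gradients are independent.* Near the point, the s.c. points are the Lagrange points. By (4), we have $\lambda_0(z)\ne0$. Since $0\in T_i$, all factors $\lambda_{\sigma_{k(i)}}$ are nonzero. Regularity therefore implies that the Lagrange equations have a surjective derivative with respect to $(x,t,\lambda)$. In local coordinates, this means that $D_yg$ is a submersion.

If $D_y^2g$ is nonsingular, the point is of Type 1, and $\Sigma^*(F)$ is locally a graph over $t$. Otherwise, the corank is one and $\beta_2\ne0$. Then, $\Sigma^*(F)$ is locally a curve with
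$$\dot y=v,\qquad\dot t=0,\qquad\beta_2\ddot t=-\beta_1.$$
By (7), $\ddot t\ne0$, so the point is of Type 2. The vanishing eigenvalue of $D_y^2g$ has derivative $\beta_1\neq0$ along the curve. This gives the indices $\alpha$ and $\alpha+1$.

*Case 2. The constraint gradients are dependent.* Choose a relation $\mu^TD_xF_I=0$ with all $\mu_j\ne0$, and use the notation of Type 3.

Form a new ordering $\sigma'$ by listing first $I$, by decreasing $|\mu_j|$, and then $J_0$, in the order given by $\sigma$. Let $z'$ consist of the ratios of consecutive $\mu_j$, then one zero, and then the products $z_{k+1}\cdots z_l$ for consecutive members $\sigma_k,\sigma_l$ of $J_0$. For $i\in V$, the component $G_{\sigma',i}$ is a multiple of $\mu^T\partial_iF_I$. For $i\in W$, it equals $G_{\sigma,i}$. Hence, $G_{\sigma'}(\bar x,\bar t,z')=0$. By Theorem 2.2, $z'$ has no second zero coordinate.

Near $z'$, we can thus write the multiplier as $(\mu,s\kappa)$, with one component $\mu_{j_1}$ held fixed and with $\kappa_0=1$. Up to nonvanishing factors, the equations $G_{\sigma'}=0$ become
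$$F_I=0,\qquad\mu^TD_yF_I+s\,\kappa^TD_yF_{J_0}=0,\tag{19a}$$
$$F_J=0,\qquad\kappa^TD_wF_{J_0}=0.\tag{19b}$$
At $s=0$, the Jacobian with respect to the other unknowns is square, and it is nonsingular by regularity. It is block triangular, with one block for (19a) and $(y,t,\mu)$, and one for (19b) and $(w,\kappa)$.

The second block is nonsingular if and only if (b) holds. The first block has the kernel equations
$$D_yF_I\,\dot y+D_tF_I\,\dot t=0,$$
$$\dot\mu^TD_yF_I+\dot y^TD_y^2(\mu^TF_I)+\dot t\,D_tD_y(\mu^TF_I)=0,\qquad\dot\mu_{j_1}=0.$$
Under (a), multiplying the first by $\mu^T$ gives $\dot t=0$. Restricting the second to $K$ gives $\dot y=0$, and then $\dot\mu=0$. Conversely, $\mu^TD_tF_I=0$ destroys surjectivity, while a second relation among the rows of $D_yF_I$, or a null vector of $H$, produces a kernel element. So, the first block is nonsingular if and only if (a) holds.

The solutions of (19) therefore form a curve with parameter $s$. We normalize $\mu$ at $s=0$ as in (a). Differentiating (19a) once, and $F_I=0$ twice, we find at $s=0$
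$$\dot t=0,\qquad\dot y=-H^{-1}\omega^T\in K,\qquad\ddot t=-\delta.\tag{20}$$

Next, we show that generically $\omega\ne0$. If $\omega=0$, the system
$$f_1=\dots=f_m=0,\qquad\mu^TD_yF_I=0,\qquad\kappa^TD_xF_{J_0}+\eta^TD_xF_I=0$$
has a solution with $\kappa_0=1$, $\mu_{j_1}=1$, $\eta_{j_1}=0$, and all $\mu_j\neq0$. It has $d+1\ge1$ more equations than unknowns. Formed from $F+Q$, it is a submersion with respect to $Q$: use the constants, the linear terms of $Q_I$, and the linear terms of $Q_0$. Hence, it has no solution for almost every $Q$.

Under (a) and (b), the condition $\omega\ne0$ is equivalent to $\operatorname{rank}D_xF=m$, and this rank condition always holds in Case 1. Requiring it at all s.c. points of a compact set is an open condition on $F$. Thus, both (G1) and (G2) are preserved, and we assume that $\omega\ne0$.

Now, $\dot y\ne0$, and (7) forces $\delta\ne0$. So, the point is of Type 3.

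We check that the curve contains all s.c. points nearby. Regularity is open, so by Theorem 2.2 it suffices to consider Lagrange points which converge to $(\bar x,\bar t)$. Take their multipliers with $\lambda_0=1$. By (b), $\lambda_{J_0}\to\kappa$. Since $\omega\neq0$, the vectors $\lambda_I$ tend to infinity. By (a), their directions approach the line spanned by $\mu$. After scaling, we get solutions of (19) which converge to the given one. Hence, they lie on the curve.

It remains to compute the index for small $s\neq0$. By (19a), the constraint gradients span the same space as the rows
$$D_xf_j\quad(1\le j\le m,\ j\ne j_1),\qquad(\kappa^TD_yF_{J_0},\,0).$$
These rows are smooth in $s$ and independent at $s=0$. Thus, the constraint gradients are independent for $s\neq0$, and the tangent spaces have a limit as $s\to0$.

The Hessian of the Lagrange function is
$$s^{-1}D_x^2(\mu^TF_I)+D_x^2(\kappa^TF_{J_0}).$$
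Its first term involves only $y$. On the subspace $\{0\}\times\operatorname{Ker}D_wF_J$ of the tangent space, the Hessian is therefore nonsingular with index $\alpha$. The quotient by this subspace converges to $\operatorname{Ker}\omega$, and the Schur complement on it is
$$s^{-1}\big(H|_{\operatorname{Ker}\omega}+o(1)\big).$$
Since $\delta\ne0$, the form $H|_{\operatorname{Ker}\omega}$ is nonsingular (Ref. 1, Lemma 3.1). The index is $\alpha+\gamma$ for $s>0$ and $\alpha+d-\gamma$ for $s<0$. □

**Proof of Theorem 2.6.** At a point of Type 3, the matrix $D_wF_J$ has independent rows. A nonzero term in a maximal minor gives (i).

For (ii), multiply row $j$ of $D_yF_I$ by $\mu_j$, and select $|I|-1$ independent columns. Each has sum zero. So, column $i$ is a linear combination of differences of unit vectors indexed by pairs $j,j'\in I\cap T_i$. By multilinearity, we can choose one such difference from each column so that the chosen vectors are independent. The corresponding pairs form the required tree.

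Conversely, assume (i) and (ii), and start from $F=0$. For each edge $\{j,j'\}$ with variable $x_i$, add $x_i$ to $f_j$ and subtract it from $f_{j'}$. For each of the other $d+1$ variables $x_i$ of $V$, add $\pm x_i^2$ to some $f_j$ with $j\in I\cap T_i$. Add $t$ to one $f_j$ with $j\in I$. For $j\in J$, let $f_j$ be its assigned variable. Finally, let $f_0$ be the sum of one of the above $d+1$ variables and of terms $\pm x_i^2$ for the unassigned variables of $W$.

The origin is of Type 3, with $\mu=(1,\dots,1)$, and the signs can be chosen to give any pair $(\alpha,\gamma)$ in the stated ranges. System (19) with $s=0$ has a nonsingular Jacobian there. Hence, the point and its characteristic data persist under small perturbations within $\mathcal F$. □

## 4. Final Remarks

Theorem 2.3 places no restriction on the number of constraints, and so it extends to inequalities. Let some constraints in (1) read $f_j\ge0$. A Kuhn–Tucker point or a local minimizer is an s.c. point of the equality-constrained problem given by its active constraints. There are finitely many such problems, and deleting constraints does not increase the depth. Moreover, (7) holds trivially near a point of positive residual. Hence, for almost every $Q\in\mathcal Q$, the family $F+Q$ has the following property: near every $(\bar x,\bar t)$, all Kuhn–Tucker points and all local minimizers $x$ of $P(t)$ satisfy
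$$|x-\bar x|\le C|t-\bar t|^{1/L(p,h)}.$$

The results have three limits. First, (7) is an upper estimate. It does not assert that solutions exist for all nearby parameters, which is false already in (2). Second, its constant and its neighborhood depend on $(\bar x,\bar t)$. We have not proved that continuous solution branches are uniformly Hölder continuous with the same exponent. Third, $L(p,h)$ is exact for staircases, and hence it is the best bound in terms of $p$ and $h$, but an individual pattern may admit a better exponent. A combinatorial formula for the exact exponent of an arbitrary pattern remains to be found.
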